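\documentclass[a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\own}{\mathrm{own}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Exact Reactivity of Migrating Controllers on Heterogeneous
Processors: Irrational Optima and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the composition framework of Lunel, Mitsch, Boyer and Talpin, every
controller of a Computer-Controlled System (CCS) runs at least once every
$\delta$ time units. A max+ cost function over-approximates the reactivity
$\delta$ that the hardware can deliver. We ask for the exact value. We
consider non-preemptive controllers that may change processor between
executions, with integer execution times that depend on the processor. The
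exact reactivity can then be compared effectively with any rational number,
yet it need not be rational: for every positive real algebraic number
$\alpha$, some architecture has exact reactivity $N+\alpha$ with $N$ an
integer. When the value is irrational, no periodic schedule is optimal.
Whether this happens is undecidable, even for one fixed set of controllers
and processors with only the execution times as input. For that set, no
formula of real arithmetic expresses the exact cost function.
\end{abstract}

\section{Introduction}

A \emph{computer-controlled system} (CCS) keeps a physical plant safe by
running discrete controllers often enough. Lunel, Mitsch, Boyer and
Talpin~\cite{LMBT} describe ``often enough'' by two numbers. The
\emph{reactivity} $\delta$ bounds the time between two executions of a
controller, and the \emph{controllability} $\Delta$ bounds the time for which
the plant may be left alone. Their composition theorems in differential
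dynamic logic require $\delta\leq\Delta$.

The hardware enters through a max+ cost function: reactivities are added when
controllers share a processor, and their maximum is taken otherwise. This
function is introduced as an over-approximation, which raises the question of
what it approximates. \emph{What is the best reactivity that a given
architecture can sustain, and which cost function computes it?}

If each controller is tied to one processor, max+ is exact. We study the case
where each execution may be dispatched to one of several processors, and runs
there without preemption for a time that depends on the processor. The data
are finitely many integers and the timing constraints are linear. One would
therefore expect a rational optimum, a periodic schedule that attains it, and
a piecewise linear cost function. In this paper, we show that all three
expectations fail.
\begin{itemize}
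\item Every positive real algebraic number is an exact reactivity, up to
adding an integer (Thm.~\ref{thm:alg}). An irrational value is attained, but
by no periodic schedule.
\item For one fixed set of controllers and processors, it is undecidable from
the execution times whether an optimal periodic schedule exists
(Thm.~\ref{thm:halt}, Cor.~\ref{cor:main}).
\item For the same set, no formula of real arithmetic defines the exact cost
function (Cor.~\ref{cor:main}).
\end{itemize}
These results hold although every single rational bound $\delta$ can be
checked on a finite graph. The difficulty in proving them is that the model
has no states, tests or precedence constraints, and that a controller is
always allowed to run early. All structure has to come from the competition
for processors.

In Sec.~\ref{sec:ccs}, we define exact reactivity and give its elementary
properties. We then build architectures in two steps:
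Sec.~\ref{sec:calendar} makes processors open and close in synchronized
rounds, and Sec.~\ref{sec:budget} stores real numbers in the start times of
controllers. Sec.~\ref{sec:exact} derives the main results.

\section{Computer-Controlled Systems}\label{sec:ccs}

We first recall the timing discipline of~\cite{LMBT}. A multi
computer-controlled system with controllers $\mathit{ctrl}_c$ and time stamps
$\tau_c$ is a hybrid program
\[
\Big(\{y'=\theta,\,t'=1\ \&\ H\wedge\textstyle\bigwedge_c t\leq\tau_c+\delta\}
\ \cup\ \bigcup_c\,(?t\leq\tau_c+\delta;\ \mathit{ctrl}_c;\ \tau_c:=t)\Big)^*.
\]
Only one feature of this program matters here. All controllers share one bound
$\delta$, and each may run at any moment, provided that its consecutive
executions are at most $\delta$ apart.

\subsection{Modeling Architectures}

\begin{definition}[Architecture]
An \emph{architecture} $\A$ consists of finite non-empty sets of controllers
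and processors, and of a rational \emph{execution time} $w(c,p)>0$ for some
pairs of a controller $c$ and a processor $p$. For these pairs, $c$ is
\emph{eligible} on $p$. Every controller is eligible somewhere. The
controllers, processors and eligible pairs form the \emph{shape} of $\A$.
\end{definition}

\begin{definition}[Exact Reactivity]
A \emph{$\delta$-schedule} gives each controller $c$ a sequence of executions
$(s_i,p_i)_{i\in\Z}$, with real start times $s_i$ and eligible processors
$p_i$, such that
\[
s_i+w(c,p_i)\ \leq\ s_{i+1}\ \leq\ s_i+\delta .
\]
The execution $(s_i,p_i)$ occupies $p_i$ during $[s_i,s_i+w(c,p_i))$, and
executions on the same processor must be disjoint. The \emph{exact reactivity}
$R(\A)$ is the infimum of those $\delta$ for which a $\delta$-schedule exists.
A schedule is \emph{optimal} if it is an $R(\A)$-schedule, and \emph{periodic}
if it is invariant under some positive time shift.
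\end{definition}

Two-sided time is a convenience. Keeping the executions that start after time
$0$ gives a schedule for the initial state $t=\tau_c=0$, and a limit of shifts
of a one-sided schedule is two-sided. Reversing time shows that $R(\A)$ is
also unchanged if time stamps are taken at the ends of executions.

An \emph{allocation} ties each controller to one eligible processor. Its max+
cost is the maximum, over the processors, of the sum of the execution times
allocated there. Let $\Cost(\A)$ be the least cost of an allocation.

\begin{example}[Three Water-Level Controllers]
Three tanks each have a controller that takes $20$\,ms on either of two
processors. Then $\Cost=\max(20+20,20)=40$. If instead we start an execution
every $10$\,ms, alternating between the processors and cycling through the
controllers, we obtain a $30$-schedule. It leaves no idle time, so $R=30$.
Tanks with controllability $35$\,ms can thus be served, although no allocation
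serves them.
\end{example}

\subsection{Elementary Properties}

The next proposition uses standard arguments. Part~(b) is the usual passage
from dense time to integer time.

\begin{proposition}[Rational Bounds and Periodic Schedules]\label{prop:basic}
Let $\A$ be an architecture and $R=R(\A)$.
\begin{enumerate}
\item[(a)] An optimal schedule exists.
\item[(b)] For rational $\delta$, it is decidable whether $R\leq\delta$. If
so, a periodic $\delta$-schedule exists.
\item[(c)] An optimal periodic schedule exists if and only if $R$ is rational.
\item[(d)] $R\leq\Cost(\A)\leq 2R$, and $\Cost(\A)=R$ if each controller has
only one eligible processor.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $\delta$-schedules with $\delta\to R$, indexed so that
$s_0\in[0,\delta)$ for each controller. Along a diagonal subsequence, every
$s_i$ converges and every $p_i$ is eventually constant. All constraints are
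closed, so the limit is an $R$-schedule.

(b) Rescale time so that $\delta$ and all execution times are integers.
Rounding all start times down preserves every inequality $s'-s\geq n$ with
$n\in\Z$, so integer start times suffice. At each integer time, record the age
and the processor of the latest execution of each controller. Schedules become
the two-sided walks of a finite graph, and such a walk exists if and only if
there is a cycle.

(c) If $R$ is rational, apply (b). Conversely, take an optimal periodic
schedule. Fix the processor of each execution, and the order of the executions
of each controller and on each processor. What remains is a finite system of
rational linear inequalities in $\delta$, the period, and the start times
within one period. Each solution is a schedule. Hence $R$ is the value of a
rational linear program.

(d) Round robin on each processor gives $R\leq\Cost(\A)$. In an optimal
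schedule, let $f(c,p)$ be the limit frequency of the starts of $c$ on $p$,
along a sequence of growing intervals on which all these limits exist. Then
$\sum_p f(c,p)\geq 1/R$ and $\sum_c f(c,p)w(c,p)\leq1$. Normalizing each
$f(c,\cdot)$ gives a fractional allocation that has loads at most $R$ and uses
only pairs with $w(c,p)\leq R$. By the rounding theorem of~\cite{LST}, any
such fractional allocation yields an allocation with loads at most $2R$. With
one eligible processor per controller, no rounding is needed. \qed
\end{proof}

\section{Synchronizing Processors}\label{sec:calendar}

A schedule has no global clock, and each execution involves one processor
only. In this section we add controllers that force common rounds, and that
make prescribed processors unavailable in each round. Throughout the paper,
$\eta=1/1000$.

\begin{definition}[Calendar]
A \emph{calendar} for $\A$ is a finite non-empty alphabet $\Sigma$,
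partitioned into $\Sigma_0$ and $\Sigma_1$, with a set of processors of $\A$
that are \emph{open} at each letter. The other processors of $\A$ are
\emph{closed} at that letter.
\end{definition}

\begin{lemma}[Enforcing a Calendar]\label{lem:calendar}
Let $\A$ have a calendar and execution times at least $0.2$. There are a
rational $\kappa\in(0,\eta)$ and an extension $\A^+$ by new controllers and
processors, in which the old controllers remain eligible only where they were,
such that the following holds for $1\leq\delta\leq1+\kappa$.
\begin{enumerate}
\item[(a)] Every $\delta$-schedule of $\A^+$ admits times $t_n$ and letters
$e_n$ $(n\in\Z)$, with $|t_{n+1}-t_n-1|\leq\eta$ and $e_n\neq e_{n+1}$, such
that no old controller uses a processor closed at $e_n$ during
$[t_n+\eta,t_{n+1}-\eta]$.
\item[(b)] Let $e_n\in\Sigma_{n\bmod2}$ for all $n$. If a $\delta$-schedule of
$\A$ never uses a processor closed at $e_n$ during $(n+\kappa,n+1-\kappa)$,
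then it extends to a $\delta$-schedule of $\A^+$.
\end{enumerate}
Neither $\kappa$ nor the added part depends on the execution times of $\A$.
\end{lemma}

\begin{proof}
Let $M$ be the number of old processors, and put
\[
m=2|\Sigma|+2,\quad \ell=\frac{\eta}{10},\quad \sigma=\frac{\ell}{20M},\quad
h=\frac{\sigma}{2m},\quad \kappa=\frac h2 .
\]
We add \emph{ring processors} $g_i$ for $i\in\Z/m\Z$, a processor $p_e$ for
each letter $e$, and the following controllers.
\begin{itemize}
\item The \emph{ring controller} $G_i$ takes time $1-h$ on $g_i$ and on
$g_{i+1}$.
\item The \emph{pacemaker} takes time $2h$ on $g_0$ and on $g_1$.
\item Each letter $e\in\Sigma_\pi$ has two \emph{frames}, which take time
$1-2\ell$ and $1-\ell$ on $p_e$. Each frame also takes time $2h$ on one ring
processor, whose index has parity $\pi$ for the first frame and $1-\pi$ for
the second. Each of $g_2,\dots,g_{m-1}$ serves one frame.
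\item The \emph{selector} takes time $2\ell$ on every $p_e$.
\item For each letter $e$ and each processor $r$ closed at $e$, a
\emph{blocker} takes time $\ell/M$ on $p_e$ and time $1-3\ell$ on $r$.
\end{itemize}
We prove (a) in five steps, and then (b).

\paragraph{Ticks.}
A \emph{rest} of $G_i$ is the closed interval, possibly a point, between the
end of an execution and the next start. It has length at most $3h/2$, and two
rests of $G_i$ are at least $1-h$ apart. A \emph{pause} is a connected
component of the union of all rests. An interval of length $\sigma=2mh$ meets
at most one rest of each $G_i$, so rests cannot cover it. Hence a pause has
length at most $\sigma$ and contains at most one rest of each $G_i$.

Between pauses, the $m$ ring controllers occupy the $m$ ring processors. So
either every $G_i$ is on $g_i$, or every $G_i$ is on $g_{i+1}$. Call a pause a
\emph{switch} if it changes this configuration. In any other pause, a ring
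processor is free for at most $3h/2$. The pacemaker and the frames can
therefore use the ring only within switches.

Because of the pacemaker, the switches form a two-sided sequence. Let the
\emph{tick} $t_n$ be the left end of switch $n$. The pacemaker gives
$t_{n+1}-t_n\leq\delta+\sigma$. Each $G_i$ rests in every switch, which gives
$t_{n+1}-t_n\geq1-h-\sigma$. Thus
\[
|t_{n+1}-t_n-1|\leq2\sigma ,
\]
and each $G_i$ has exactly one execution between its rests in consecutive
switches.

\paragraph{No frame uses the ring in two consecutive switches.}
Suppose that a frame uses $g$ in switches $n$ and $n+1$. The ring controller
that leaves $g$ in switch $n$ returns in switch $n+1$, and its two starts on
$g$ are at most $2\delta\leq2+h$ apart. Between these starts, $g$ completes
two executions of length $1-h$ and two of length $2h$. They take $2+2h$, a
contradiction.

\paragraph{A covering property.}
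Let a controller take time $w\geq0.9$ on a processor $p$, and let all its
starts on other processors lie within $\rho\leq3\ell$ of a tick. Suppose that
none of these starts lies within $\rho$ of $t_n$. Then all its starts in
$(t_{n-1}+\rho,t_{n+1}-\rho)$ are on $p$. The first is at most
$t_{n-1}+\rho+\delta\leq t_n+\rho+3\sigma$, and the last is at least
$t_{n+1}-\rho-\delta\geq t_n-\rho-3\sigma$. Consequently the interval
\begin{equation}\label{eq:cover}
[\,t_n+\rho+3\sigma,\ t_n+w-\rho-3\sigma\,)
\end{equation}
is covered by consecutive executions of this controller on $p$ and the gaps
between them. These gaps have length at most $\delta-w$. So no execution of
another controller on $p$ that is longer than $\delta-w$
meets~\eqref{eq:cover}.

\paragraph{Frames.}
Apply the covering property to the frames of $e$, with $\rho=\sigma$. They
cannot both miss the ring in the same switch, since both would then cover
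$[t_n+0.1,t_n+0.9]$ on $p_e$. Neither uses the ring in two consecutive
switches, so they alternate.

Consider the frame that misses switch $n$. It is on the ring in switches $n-1$
and $n+1$. Its executions on $p_e$ in between avoid the
interval~\eqref{eq:cover} of the other frame for $n-1$. They thus lie in
$[t_{n-1}+0.9,t_{n+1}+\sigma]$, where only one fits. By the bounds on the
first and last start, this execution starts within $4\sigma$ of $t_n$.

The frames therefore leave one \emph{slot} free on $p_e$ per tick, and nothing
else. Slot $n$ lies within $3\ell$ of $t_n$. The lengths of the slots are
alternately $2\ell$ and $\ell$, with error at most $10\sigma<\ell/M$.

\paragraph{Selector and blockers.}
The selector runs only in slots, and its bound $\delta$ forbids it to skip a
tick. Choose $e_n$ so that it runs in slot $n$ of $p_{e_n}$. This slot is a
long one. The next slot of $p_{e_n}$ is too short for the selector, so
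$e_{n+1}\neq e_n$. The selector also leaves less than $\ell/M$ free in slot
$n$, so no blocker of $e_n$ runs there. Apply the covering property to these
blockers, with $\rho=3\ell$ and $w=1-3\ell$. The interval~\eqref{eq:cover}
contains $[t_n+\eta,t_{n+1}-\eta]$, and old executions are longer than
$\delta-w$. This proves (a).

\paragraph{Proof of (b).}
Every new controller will have its starts exactly $1$ apart. For $n\in\Z$,
start $G_i$ at $n+2h$ if $i$ is even and at $n+h$ if $i$ is odd. Place it on
$g_i$ for even $n$ and on $g_{i+1}$ for odd $n$. Then $g_i$ is free during
$[n,n+2h)$ whenever $n\equiv i\pmod2$.

Start the pacemaker and the frames at every integer $n$. The pacemaker uses
$g_{n\bmod2}$. A frame uses its ring processor when the parity fits, and its
processor $p_e$ otherwise. For $e\in\Sigma_\pi$, this leaves $p_e$ free during
$[n-\ell,n)$ for all $n$, and during $[n-2\ell,n)$ for $n\equiv\pi$.

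Start the selector at $n-2\ell$ on $p_{e_n}$. Number the old processors
$0,\dots,M-1$. Start the blocker of $e$ and processor $j$ at $n-\ell+j\ell/M$,
on $p_e$ if $e\neq e_n$ and on processor $j$ if $e=e_n$. Finally, delay all
new executions by $2\ell$. The blockers of $e_n$ then use old processors only
within $[n+\ell,n+1-\ell)$, when these processors are free. \qed
\end{proof}

\paragraph{Outlook.}
The scheduler now has to choose one letter per round. Next, we make these
choices cost or save small amounts of time, which accumulate.

\section{Storing Budgets in Start Times}\label{sec:budget}

\subsection{Modeling Budgets}

We use a parametric variant of multiweighted energy automata~\cite{FJLS}, with
resets.

\begin{definition}[Budget Automaton]
A \emph{budget automaton} is a finite directed multigraph, with at least one
edge, together with a finite non-empty set of registers. For each edge $f$ and
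register $j$, it specifies integers $k_{f,j}\geq1$ and $a_{f,j}$, and whether
$f$ \emph{resets} $j$. For real $x$, an \emph{$x$-run} is a walk
$(f_n)_{n\in\Z}$ with \emph{budgets} $b_{n,j}\geq0$ such that
\[
b_{n,j}\ \leq\ k_{f_n,j}\,x-a_{f_n,j}+
\begin{cases}0&\text{if $f_n$ resets $j$,}\\ b_{n-1,j}&\text{otherwise.}\end{cases}
\]
We call $k_{f,j}x-a_{f,j}$ the \emph{gain}. The run is \emph{exact} if
equality always holds.
\end{definition}

\begin{example}[Golden Ratio]\label{ex:golden}
Let $\varphi=(1+\sqrt5)/2$. Take one vertex, two registers, and two loops with
gain vectors $(x-1,\,x-2)$ and $(x-2,\,2x-3)$. The first gain plus $\varphi$
times the second is $(x-\varphi)(1+\varphi)$ for one loop and
$(x-\varphi)(1+2\varphi)$ for the other. So there is no run for $x<\varphi$.
For $x=\varphi$, take loop number $\fl{n\varphi}-\fl{(n-1)\varphi}$ at step
$n$. This gives an exact run with budgets $\{n\varphi\}$ and
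$(1-\{n\varphi\})/\varphi$, where braces denote the fractional part.
\end{example}

\subsection{Simulation by an Architecture}

A budget will be the delay of a controller $U$ behind a controller $Z$. Being
late is an advantage, because it postpones the next deadline. The deadline of
$U$ is passed along a chain of other controllers and back to $U$, and each
link of the chain adds one more multiple of the slack in $\delta$.

\begin{theorem}[Simulation of Budget Automata]\label{thm:sim}
For every budget automaton there is an integer $C\geq1$, independent of the
numbers $a_{f,j}$, with the following property. Let $B\geq1$ be an integer
with $|a_{f,j}|\leq B$ for all $f,j$, and let $N=CB$. Then there is an
architecture such that, for all $x\in[0,B]$:
\begin{enumerate}
\item[(a)] if it has an $(N+x)$-schedule, then the automaton has an $x$-run;
\item[(b)] if the automaton has an exact $x$-run with budgets at most $B$,
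then the architecture has an $(N+x)$-schedule.
\end{enumerate}
Its shape does not depend on $B$ or the $a_{f,j}$, and each execution time is
a fixed integer linear combination of these numbers.
\end{theorem}

\begin{proof}
Multiply all $k_{f,j}$, $a_{f,j}$ and budgets by $7$. Now $k_{f,j}\geq7$, and
$7B$ bounds the $|a_{f,j}|$ and the budgets in (b). We work with time divided
by $N$, so that $\delta=1+\eps$ with $\eps=x/N\leq1/C$.

\paragraph{Construction.}
The letters are the pairs $(f,s)$ of an edge and a \emph{stage}
$s\in\{0,\dots,5\}$, partitioned by the parity of $s$. The \emph{legal}
successors of $(f,s)$ are $(f,s+1)$ if $s<5$. Those of $(f,5)$ are the letters
$(f',0)$ such that $f'$ begins where $f$ ends.

We say that a controller has $\own(w)$ at a letter if it has a private
processor, open at this letter only, on which it takes time $w$. Every
controller below has $\own(0.4)$ at each letter for which nothing else is
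specified.

For each illegal succession $(e,e')$ with $e\neq e'$, we introduce controllers
$X$ and $X'$. Both have $\own(1)$ at $e$. At $e'$ they share one processor,
open at $e'$ only, on which both take time $0.4$.

For each register $j$, we introduce controllers $Z$ and $U$. Fix also an edge
$f$, and write $k=k_{f,j}$ and $a=a_{f,j}$. If $f$ resets $j$, put $V_0=Z$ and
$\nu=k-4$. Otherwise put $V_0=U$ and $\nu=k-6$. For this pair $(f,j)$ we
introduce fresh controllers $V_1,\dots,V_\nu$ and fresh processors:
\begin{itemize}
\item $r_1,\dots,r_\nu$, open at $(f,0)$ and $(f,1)$;
\item $q$, open at $(f,3)$;
\item $z$, open at $(f,4)$ and $(f,5)$.
\end{itemize}
Tab.~\ref{tab} gives the eligible pairs. Note that a controller eligible on
$r_i$ or $z$ is free to use it in either of its two stages.

\begin{table}[ht]
\centering
\caption{Processors and execution times at the letters $(f,s)$. Here
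$w_1=0.8+a/N$ and $w_i=1$ for $i\geq2$. The starred entry of $V_0$ uses $r_1$
in place of a private processor, with the same execution time.}\label{tab}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|cccccc}
Stage & 0 & 1 & 2 & 3 & 4 & 5\\\hline
$Z$ & $\own(1)$ & $\own(1)^*$ & $\own(1)$ & $\own(1)$ & $z(1)$ & $\own(1)$\\
$U$ & $\own(0.7)$ & $\own(0.7)^*$ & $\own(0.4)$ & $q(0.2)$ & $\own(0.7)$ & $z(0.7)$\\
$V_i$, $0<i<\nu$ & $r_i(w_i)$ & $r_{i+1}(0.7)$ & $\own(0.4)$ & $\own(0.4)$ & $\own(0.4)$ & $\own(0.4)$\\
$V_\nu$ & $r_\nu(w_\nu)$ & $\own(0.7)$ & $\own(0.7)$ & $q(0.7)$ & $\own(0.4)$ & $\own(0.4)$
\end{tabular}
\end{table}

Extend this architecture by Lemma~\ref{lem:calendar}. Choose $C$ to be a
multiple of the denominators of all constants used, and so large that
$100\max k_{f,j}\leq\kappa C$. In particular $\eps\leq\kappa$ and
$w_1\geq0.7$. After multiplication by $N=CB$, the execution times have the
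stated form.

\paragraph{Proof of (a): the walk.}
Take $t_n$ and $e_n$ from Lemma~\ref{lem:calendar}(a), and call
$[t_n,t_{n+1}]$ \emph{round} $n$. Every execution of the controllers above
lies within $\eta$ of a maximal sequence of rounds in which its processor is
open. Since $e_n\neq e_{n+1}$, this is a single round if the processor is open
at one letter only.

Suppose that $(e_n,e_{n+1})$ is illegal, and consider its controllers $X,X'$.
Each execution of $X$ in round $n$ or earlier starts no later than
$t_{n+1}+\eta-1$. Its first execution in a later round therefore starts in
$[t_{n+1}-\eta,t_{n+1}+2\eta]$, and so uses the shared processor. The same
holds for $X'$, and the two executions overlap. Hence all successions are
legal, and the letters spell a walk with six rounds per edge.

\paragraph{Proof of (a): the executions.}
Group the rounds of each edge into the \emph{blocks} of stages $\{0,1\}$,
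$\{2\}$, $\{3\}$ and $\{4,5\}$. Each execution lies within $\eta$ of one
block. Consider a block of $d$ rounds that begins at time $t$, and any
controller of Tab.~\ref{tab}. Its last start in an earlier block is at most
$t+\eta-0.2$, and its first start in a later block is at least $t+d-3\eta$.
These differ by more than $d\delta$, so it has at least $d$ executions in the
block.

The executions of the block lie in $[t-\eta,t+d+3\eta]$. A controller whose
execution times in the block are all at least $0.7$ thus has exactly $d$
executions there. If $d=2$, the first is running at time $t+0.65$ and the
second at time $t+1.35$. In block $\{3\}$, both $U$ and $V_\nu$ must use $q$.
Each runs exactly once, since $0.7+0.2+0.2>1+4\eta$. In all these cases there
is one execution per stage, and we write $Y(s)$ for the start of controller
$Y$ in stage $s$.

Consider block $\{0,1\}$. At time $t+0.65$, the only processor available to
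$V_\nu$ is $r_\nu$. This forces $V_{\nu-1}$ onto $r_{\nu-1}$, and so on: each
$V_i$ with $i\geq1$ is on $r_i$. At time $t+1.35$, the only processor
available to $V_0$ is $r_1$. This forces each $V_{i-1}$ onto $r_i$. Hence
\begin{equation}\label{eq:chain}
V_i(0)+w_i\leq V_{i-1}(1)\qquad(1\leq i\leq\nu).
\end{equation}
In block $\{4,5\}$, the same argument puts $Z$ on $z$ at the first instant and
$U$ on $z$ at the second. Hence
\begin{equation}\label{eq:check}
\beta':=U(5)-Z(4)-1\ \geq\ 0 .
\end{equation}
Let block $\{3\}$ begin at $t$. The preceding execution of $U$ has length
$0.4$, so $U(3)\leq t+0.6+2\eta$. If $V_\nu$ came first on $q$, we would have
$U(3)\geq t+0.7-\eta$. Hence
\begin{equation}\label{eq:back}
U(3)+0.2\leq V_\nu(3).
\end{equation}

\paragraph{Proof of (a): the budgets.}
From~\eqref{eq:chain} and $V_i(1)\leq V_i(0)+\delta$ we get
\[
V_\nu(0)\leq V_0(1)-0.8-a/N+(\nu-1)\eps .
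\]
Together with $V_\nu(3)\leq V_\nu(0)+3\delta$, inequality~\eqref{eq:back} and
$U(5)\leq U(3)+2\delta$, this gives
\begin{equation}\label{eq:total}
U(5)\leq V_0(1)+4+(\nu+4)\eps-a/N .
\end{equation}
If $f$ resets $j$, then $V_0=Z$ and $Z(4)\geq Z(1)+3$, so
$\beta'\leq k\eps-a/N$. Otherwise $V_0=U$. Number the last two stages of the
preceding edge $-2$ and $-1$, and let $\beta=U(-1)-Z(-2)-1$ be its value
of~\eqref{eq:check}. Then $U(1)\leq U(-1)+2\delta$ and $Z(4)\geq Z(-2)+6$, so
$\beta'\leq\beta+k\eps-a/N$. The numbers $N\beta'$ are therefore the budgets
of an $x$-run.

\paragraph{Proof of (b).}
Let $e_{6n+s}=(f_n,s)$, and let round $n$ be $[n,n+1]$. For an illegal pair
$(e,e')$, start $X$ at every integer. Start $X'$ at $n$ whenever $e_n\neq e'$,
and at $n+0.5$ whenever $e_n\neq e$. As $e$ is never followed by $e'$,
consecutive starts are at most $1$ apart.

The other controllers use the processors of Tab.~\ref{tab} in the stages where
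they are listed. In a round $n$ where such a controller has $\own(0.4)$, it
starts at $n$ and $n+0.5$. Controller $Z$ starts at every integer. For the
remaining starts, shift time so that the current edge begins at $0$. Let
$N\beta$ and $N\beta'$ be the budgets before and after this edge, and put
\begin{align*}
U(s)&=s+\beta+(s+1)\eps &&(s=0,1),\\
U(s)&=s+\beta'-(5-s)\eps &&(s=3,4,5),\\
V_i(s)&=V_{i-1}(1)-w_i+s\delta
 &&(i\geq1;\ s=0,1,\text{ and also }s=2,3\text{ if }i=\nu).
\end{align*}
Then~\eqref{eq:chain} holds with equality, and~\eqref{eq:check} holds because
budgets are non-negative. Exactness of the run gives
\[
V_\nu(3)-0.2=V_0(1)+2+(\nu+2)\eps-a/N=3+\beta'-2\eps=U(3).
\]
So no two executions overlap on a processor.

By the choice of $C$, each $U(s)$ is within $\kappa$ of $s$, and each $V_i(s)$
with $i\geq1$ is within $\kappa$ of $s+0.2$. Two consecutive starts given by
the formulas are exactly $\delta$ apart, also across edges. A gap that follows
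an $\own(0.4)$ execution is within $\kappa$ of $0.5$ or $0.7$. A gap that
leads from one of the formulas to an $\own(0.4)$ execution lies in
$[0.8-\kappa,1]$ and follows an execution of length $0.7$. We thus have a
$\delta$-schedule that respects the calendar up to $\kappa$.
Lemma~\ref{lem:calendar}(b) extends it. \qed
\end{proof}

\paragraph{Outlook.}
It now suffices to design budget automata. An $N$-schedule exists whenever a
schedule with a smaller bound does, so negative values of $x$ need no separate
treatment.

\section{Exact Reactivity}\label{sec:exact}

\subsection{Algebraic Values}

Thm.~\ref{thm:sim} turns Example~\ref{ex:golden} into an architecture with
exact reactivity $N+\varphi$. The same mechanism produces every algebraic
number.

\begin{theorem}[Algebraic Reactivities]\label{thm:alg}
For every real algebraic number $\alpha>0$, there are an integer $N\geq1$ and
an architecture with integer execution times whose exact reactivity is
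$N+\alpha$. If $\alpha$ is irrational, this architecture has no optimal
periodic schedule.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the rational $d\times d$ companion matrix of the minimal
polynomial of $\alpha$. The eigenvalue $\alpha$ is simple, so it has a real
left eigenvector $u$ and a real right eigenvector $v$ with $uv=1$.

Choose $d$ linearly independent row vectors close to $u$ whose mean is $u$,
and perturb them to rational vectors. For a small perturbation they form an
invertible matrix $S$ with $\lambda S=u$ for some positive row vector
$\lambda$. Likewise, choose a rational matrix $T$ with columns close to $v$
such that $T\xi=v$ for some positive vector $\xi$. All entries of $ST$ and
$uT$ are close to $1$, hence positive. After scaling $S$ by a positive
integer, and $\lambda$ by its inverse, the matrices $K=ST$ and $A=S\Gamma T$
are integral.

Take one vertex, $d$ registers and $d$ loops without resets. The gain vector
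of loop $f$ is column $f$ of $xK-A$. We have
\[
\lambda(xK-A)=(x-\alpha)\,uT,\qquad(\alpha K-A)\xi=0 .
\]
For $x<\alpha$, the first identity shows that the $\lambda$-weighted sum of
the budgets drops by at least a fixed amount at each step. So there is no
$x$-run.

For $x=\alpha$, take loop $f$ at the instants $i/\xi_f$ with $i\in\Z$, in
chronological order, breaking ties arbitrarily. In any finite segment of this
walk, the vector of loop counts is within a fixed distance of a multiple of
$\xi$. By the second identity, the partial sums of the gains are bounded in
both directions. Adding a constant vector gives an exact run with bounded
budgets. Apply Thm.~\ref{thm:sim} with $B$ large enough, and then
Prop.~\ref{prop:basic}(c). \qed
\end{proof}

\subsection{Undecidability}

In Example~\ref{ex:golden}, the budgets leave the scheduler no choice but to
generate the sequence $\fl{n\varphi}$. We now compute with several copies of
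this sequence. Two restrictions shape the construction. Budgets cannot be
tested for equality. They also cannot stand still, because every gain contains
$x$.

\paragraph{Modeling.}
A \emph{head} has an integer position $n\geq1$. When it advances by
$d\in\{1,2\}$, it \emph{reads} $\fl{(n+d)\varphi}-\fl{n\varphi}\in\{1,2,3,4\}$.
A \emph{head machine} has a finite control and finitely many heads. In each
step, it advances every head by $1$ or $2$ and changes state according to the
readings. It has no other access to the positions.

\begin{lemma}[Counters from Heads]\label{lem:heads}
A deterministic machine with six heads, started at positions $3,2,1,3,2,1$,
can maintain a counter with initial value $0$. Each increment, each decrement
of a positive value and each zero test takes finitely many steps. Advancing
all six heads by $1$ preserves the value.
\end{lemma}

\begin{proof}
Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and put
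\[
\theta_k=F_k\varphi-F_{k+1}=(-1)^{k+1}\varphi^{-k}.
\]
Let $I_k$ be the image in $\mathbb{R}/\Z$ of the open interval between $0$ and
$\theta_k$. A \emph{triple at level} $k\geq2$ consists of three heads at
positions $n$, $n-F_k$ and $n-F_{k+1}$. The control remembers the roles of
these heads and the parity of $k$. We first show that a triple whose heads all
advance by $1$ serves as a timer.

The quantity
\[
D_k(n)=\fl{n\varphi}-\fl{(n-F_k)\varphi}-F_{k+1}=-\fl{\{n\varphi\}-\theta_k}
\]
equals $(-1)^{k+1}$ if $n\varphi\in I_k$, and $0$ otherwise. The difference of
the readings of the first two heads is $D_k(n)-D_k(n-1)$. The open arc $I_k$
has length at most $\varphi^{-2}$, the distance from $\varphi$ to $\Z$, so it
is never visited twice in a row. Hence the difference equals $(-1)^{k+1}$
exactly when $n\varphi\in I_k$. The control thus detects the visits of
$n\varphi$ to $I_k$. Using the third head, it detects the visits to $I_{k+1}$.
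Both kinds occur infinitely often, by density.

The return times are classical (cf.~\cite{Sos}), and we recall the argument.
Consider the arcs
\[
I_k+i\varphi\quad(0\leq i<F_{k+1}),\qquad I_{k+1}+i\varphi\quad(0\leq i<F_k).
\]
We have $I_k+F_{k+1}\varphi=I_k+\theta_{k+1}$ and
$I_{k+1}+F_k\varphi=I_{k+1}+\theta_k$. Since
$\theta_k+\theta_{k+1}=\theta_{k+2}$, both sets lie in
$I_k\cup I_{k+1}\cup\{0\}$. The union of the closures of the listed arcs is
therefore mapped into itself by the rotation, and is the whole circle. Their
total length is $F_{k+1}\varphi^{-k}+F_k\varphi^{-k-1}=1$, so they are
pairwise disjoint. As $n\varphi$ is never an integer, the next visit to
$I_k\cup I_{k+1}$ comes exactly $F_{k+1}$ steps after a visit to $I_k$, and
exactly $F_k$ steps after a visit to $I_{k+1}$. By waiting for the right kind
of visit, the control can time either duration.

We represent the counter value $k-2$ by two triples at level $k$. The initial
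positions represent $0$. The value is $0$ exactly when $F_k=1$, which the
timer reveals.

To raise a triple from level $k$ to level $k+1$, advance its first and third
heads by $2$ and its second head by $1$, for $F_{k+1}$ steps. The lag of the
second head becomes $F_{k+2}$, and the last two heads exchange roles. To lower
a triple from level $k+1$ to level $k$, advance only its third head by $2$ for
$F_{k+1}$ steps. Its lag becomes $F_k$, and again the last two heads exchange
roles. The duration $F_{k+1}$ can be timed by a triple at either level, $k$ or
$k+1$. So we change the first triple with the second as timer, and then the
second with the first as timer. In all other steps, every head advances
by~$1$. \qed
\end{proof}

By Minsky's theorem~\cite{Minsky}, there is a deterministic two-counter
machine $\mathcal M$ for which the set $\mathcal H$ of integers $i\geq0$ such
that $\mathcal M$ halts from the counter values $(i,0)$ is undecidable. We fix
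such a machine.

\begin{theorem}[Reactivity Encodes Halting]\label{thm:halt}
There are an integer $L\geq1$ and architectures $\A_0,\A_1,\dots$ of one
common shape, whose execution times are affine functions of $i$ with integer
coefficients, such that:
\begin{enumerate}
\item[(a)] if $i\notin\mathcal H$, then $R(\A_i)=L(i+1)+\varphi$;
\item[(b)] if $i\in\mathcal H$, then $R(\A_i)$ is rational and smaller than
$L(i+1)+\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:heads}, a machine with twelve heads can maintain two
counters. Let it first \emph{load} an input, by incrementing the first counter
a non-deterministic number of times, and then simulate $\mathcal M$. Its
control does not depend on $i$.

\paragraph{The automaton.}
The vertices are the control states. There is an edge for each step and each
guess of the twelve readings in $\{1,2,3,4\}$. A \emph{restart} edge leads
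from each halting state to the initial state.

Along a walk from the initial state, a head has a position $n$ and a
\emph{claimed value} $m$. The latter is the initial value of $\fl{n\varphi}$
plus the readings guessed so far. We give each head two registers, which track
\[
P=nx-m,\qquad Q=(m+1)(x-1)-n .
\]
For an advance $d$ with guessed reading $g$, their gains are $dx-g$ and
$gx-(g+d)$. Let $P_1$ be the expression $P$ of one fixed head, and let $u$ be
the number of loading increments begun so far. Let $\chi$ be $0$ during
loading and $1$ afterwards. Two more registers track
\[
P_1+i-u,\qquad P_1+u-i\chi .
\]
A restart resets every register, with the initial value of its expression as
gain. No other edge resets a register.

In all gains, the coefficient of $x$ is a positive integer independent of $i$.
The constant terms are affine in $i$ with integer coefficients, and have
absolute value at most $B=10(i+1)$. Let $\A_i$ be the architecture of
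Thm.~\ref{thm:sim} for this $B$, and let $L=10C$, so that $N=L(i+1)$.

\paragraph{Runs below $\varphi$.}
Consider an $x$-run with $0\leq x<\varphi$. On an edge other than a restart,
the gain of $P$ plus $\varphi$ times the gain of $Q$ is
$(x-\varphi)(d+\varphi g)\leq x-\varphi$. Budgets are non-negative, so the run
restarts infinitely often.

Between two consecutive restarts, each budget is at most the expression it
tracks. These expressions are therefore non-negative. From $P\geq0$ we get
$m\leq n\varphi$. From $Q\geq0$ and $\varphi-1=1/\varphi$ we get
$n\varphi\leq m+1$. Since $n\varphi$ is irrational, $m=\fl{n\varphi}$ at every
step, and all guesses are correct. In particular $P_1<1$. The last two
registers then force $u\leq i$ throughout, and $u\geq i$ once loading ends.
So the walk between two restarts is the true computation on input $i$, and
$i\in\mathcal H$.

\paragraph{The true computation.}
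Follow the true computation on input $i$. At $x=\varphi$ we have
$P=\{n\varphi\}$ and $Q=(1-\{n\varphi\})/\varphi$, so all tracked expressions
lie strictly between $0$ and $i+1$.

If $i\notin\mathcal H$, this computation is infinite. A limit of its shifts is
a two-sided exact $\varphi$-run with budgets at most $B$. There is no run for
$0\leq x<\varphi$, so Thm.~\ref{thm:sim} gives (a).

If $i\in\mathcal H$, the computation produces finitely many expressions. Each
has the form $kx-a$ with integers $k\geq1$ and $a$, and each is positive at
$\varphi$. They are all non-negative exactly when $x\geq x_i$, for some
rational $x_i<\varphi$. The head that starts at position $1$ shows that
$x_i\geq1$. Repeating the computation with restarts gives an exact $x_i$-run
with budgets at most $B$. By the preceding analysis, there is no run for
$0\leq x<x_i$. Hence $R(\A_i)=N+x_i$, which proves (b). \qed
\end{proof}

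\begin{corollary}[No Exact Cost Formula]\label{cor:main}
There is a shape such that, for architectures of this shape with positive
integer execution times:
\begin{enumerate}
\item[(a)] it is undecidable whether an optimal periodic schedule exists;
\item[(b)] it is undecidable whether $R(\A)<R(\A')$, given $\A$ and $\A'$;
\item[(c)] no formula $\Phi(w,\delta)$ of first-order real arithmetic is
equivalent to $R(\A)\leq\delta$ for all execution times $w$ and all rational
$\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the shape of Thm.~\ref{thm:halt}. Part (a) follows from
Prop.~\ref{prop:basic}(c).

For (b), fix $i_0\notin\mathcal H$. The proof of Thm.~\ref{thm:halt} works
with any larger $B$. Apply it to $i$ and to $i_0$ with the common value
$B=10(i+i_0+1)$. The first architecture has the smaller reactivity exactly
when $i\in\mathcal H$.

For (c), suppose that $\Phi$ exists, and let $w^{(i)}$ be the execution times
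of $\A_i$. By Tarski's theorem~\cite{Tarski}, real arithmetic is decidable,
and $\Phi(w^{(i)},\cdot)$ defines a finite union of points and intervals.
Hence $i\in\mathcal H$ if and only if $\Phi(w^{(i)},\cdot)$ holds on a
non-empty open interval below $L(i+1)+\varphi$. This is a sentence of real
arithmetic, so $\mathcal H$ would be decidable. \qed
\end{proof}

\paragraph{Outlook.}
Part (c) rules out every exact cost function that is written with sums,
products, quotients, roots, maxima, minima and case distinctions, even if a
different expression is allowed for each shape. Part (b) concerns the rule for
independent components. Two architectures on disjoint processors have joint
reactivity $\max(R(\A),R(\A'))$, as in~\cite{LMBT}. But no algorithm can tell
in general whether adding the second worsens the reactivity of the first.

\section{Related Work}

The reactivity constraint and the max+ cost function come from~\cite{LMBT},
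where processors are described informally and migration is not considered. Our
results do not affect the use of max+ as an upper bound.

Bounds on the distance between consecutive executions are studied in pinwheel
scheduling~\cite{Holte} and distance-constrained scheduling~\cite{HLH}.
Windows scheduling extends them to several machines, with or without
migration~\cite{JL}. Pinwheel feasibility was recently shown to be
PSPACE-complete~\cite{Fotakis}. With integer bounds given in the input, a
feasible instance has a periodic schedule, as in Prop.~\ref{prop:basic}(b).
The effects found here appear when the bound is minimized over the reals.

That minimization is the subject of min-max latency patrolling, where robots
visit sites in a metric space. Afshani et al.~\cite{Afshani} conjectured that
cyclic solutions are optimal there, and proved it for two robots. Wang et
al.~\cite{Wang} show that periodic strategies approach the optimum in a
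weighted variant. In our model, periodic schedules also approach the optimum,
but need not reach it.

Aperiodic optimal schedules are known in other models. Mairesse and
Vuillon~\cite{MV} prove that heaps of two pieces with real dimensions have an
optimal schedule that is periodic or Sturmian; see also Bousch and
Mairesse~\cite{BM}. Their objective is an asymptotic growth rate. Ours is a
worst-case gap, and our data are integers. The threshold in the proof of
Thm.~\ref{thm:alg} has the form of the expansion factor in von Neumann's
growth model~\cite{vN}.

A $\delta$-schedule is a run of a timed automaton whose only parameter occurs
as an upper bound, a special case of the L/U automata of Hune et
al.~\cite{Hune}; see~\cite{Andre} for a survey. The obstruction to exact
synthesis for L/U automata in~\cite{JLR} equates lower-bound parameters with
upper-bound parameters, which is not available here. The closest precedent for
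Thm.~\ref{thm:halt} is due to Miller~\cite{Miller}, who obtains undecidability
for timed automata with irrational constants. The idea of keeping counters in
an irrational rotation comes from that work. In our setting, the irrational
number has to arise as an optimum, and Lemma~\ref{lem:heads} replaces equality
tests. We know of no earlier irrationality or undecidability result for
independent recurring tasks with integer execution times and one common
distance bound.

\section{Conclusion}

We studied the quantity that the max+ cost function over-approximates, for
non-preemptive controllers that migrate between heterogeneous processors. It
lies within a factor two of the best max+ cost and can be computed to any
precision. Its exact value, however, can be an algebraic number of any degree.
Already for one fixed shape, it has no formula in real arithmetic, and its
attainment by a periodic schedule is undecidable. A compositional framework
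that states its costs in real arithmetic must therefore approximate them on
such hardware.

Our architectures are large, and they rely on execution times that depend on
the processor. We leave open whether the same effects occur when each
controller takes the same time on all its eligible processors, and how few
processors suffice. We also do not know whether an exact reactivity can be
transcendental.

\end{document}
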